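\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,booktabs}
\usepackage{algorithm,algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bp}{\mathbf{p}}\newcommand{\bq}{\mathbf{q}}\newcommand{\bt}{\mathbf{t}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bo}{\mathbf{0}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}\newcommand{\cT}{\mathcal{T}}\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Symmetry recovery in proximal alternating minimization for generalized tensor eigenvalues}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Symmetry recovery in PAM}
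\institute{}
\maketitle

\begin{abstract}
The tensor-based Dinkelbach method of Chen, Zhu and Cartis replaces the unknown vector of a symmetric tensor eigenvalue problem by $d$ independent unit vectors and applies proximal alternating minimization (PAM). We ask whether these vectors agree in the limit. We prove that they do, up to sign, for every tensor and every shift, provided that the coordinates and the starting point are chosen at random. The common limit is an eigenvector of the subproblem. The result includes the classical higher-order power method. Its main ingredient is that, in generic coordinates, every nonsymmetric KKT point with nonzero value is a strict saddle. In fixed coordinates, concavity guarantees this property in degree four and in no higher degree. We also extend Banach's theorem from global to local minimizers, and determine the shift at which each local minimizer of the subproblem disappears from the multilinear model.
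\keywords{Tensor eigenvalues - Symmetric tensor - Multilinear optimization - Strict saddle - Higher-order power method.}
\subclass{15A18 - 15A69 - 65H17 - 90C26}
\end{abstract}

\section{Introduction}\label{Sec1}

Let $\cA_0$ and $\cB$ be real symmetric tensors of even order $d$ and dimension $n$, with $\cB$ positive definite. The generalized eigenvalue problem $\cA_0\bx^{d-1}=\theta\cB\bx^{d-1}$ of Chang, Pearson and Zhang \cite{CPZ} contains the Z- and H-eigenvalue problems. Its smallest real eigenvalue is the minimum of $\cA_0\bx^d/\cB\bx^d$. Chen, Zhu and Cartis \cite{CZC} minimize this ratio by Dinkelbach's method \cite{Dink}, each step of which is a problem on the unit sphere $S$,
\begin{equation}\label{sub}
\min_{\bx\in S}\ \cA\bx^d,\qquad \cA=\cA_0-\theta\cB .
\end{equation}
They subtract a shift $\alpha\|\bx\|^d$ and give each of the $d$ copies of $\bx$ its own variable. If $\cE$ is the symmetric tensor with $\cE\bx^d=\|\bx\|^d$, this produces the multilinear model\footnote{The formulas displayed in \cite{CZC} have $\langle\bx_1,\bx_2\rangle\cdots\langle\bx_{d-1},\bx_d\rangle$ in place of $\cE\bx_1\cdots\bx_d$. We use the symmetric tensor, to which \cite[Theorem 1]{CZC} applies. Example \ref{ex:pair} shows that the distinction matters.}
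\begin{equation}\label{model}
\min_{\bx_1,\ldots,\bx_d\in S}\ (\cA-\alpha\cE)\,\bx_1\bx_2\cdots\bx_d .
\end{equation}
The model is solved by proximal alternating minimization (PAM), which converges to a KKT point of \eqref{model}.

Dinkelbach's method, however, needs one vector and receives $d$ of them. The blocks of a KKT point can be mutually orthogonal, with none of them stationary for \eqref{sub}. This raises the question that we study: \emph{do the blocks produced by PAM agree in the limit, although no constraint forces them to?}

For global minimizers, agreement is well understood. By Banach's theorem \cite{Banach}, some global minimizer of \eqref{model} has equal blocks up to sign; see also \cite{CHLZ,Friedland}. Friedland \cite{Friedland} described the binary tensors that have other global minimizers, and Friedland and Ottaviani \cite{FO} showed that generic symmetric tensors have none. Carando and Rodr\'iguez \cite{CR} proved that the blocks of a global minimizer span at most a plane. But PAM is a local method. Without shift and proximal terms it is the higher-order power method \cite{DDV}, whose convergence to a KKT point was proved by Uschmajew \cite{Usch}. As Muller, Robeva and Usevich \cite{MRU} point out, this does not give convergence to an eigenvector, because Banach's theorem does not describe all KKT points. The symmetric power methods \cite{KP,KR,KM} avoid the issue by keeping a single vector. General results on the avoidance of strict saddles \cite{Lee,SSS} do not settle it either, since \eqref{model} can have degenerate nonsymmetric saddles for every value of $\alpha$.

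Our answer uses a freedom that is built into the fractional formulation. The ratio $\cA_0\bx^d/\cB\bx^d$ is homogeneous of degree zero, so the sphere in \eqref{sub} is only a normalization. A substitution $\bx\mapsto P\bx$ with $P$ invertible changes neither the generalized eigenvalues nor the root of Dinkelbach's function, but it does change the KKT points of \eqref{model}. There are two main results.

\begin{enumerate}
\item For \emph{every} $\cA$ and $\alpha$, and all $P$ outside an algebraic hypersurface, every nonsymmetric KKT point with nonzero value is a strict saddle (Theorem \ref{thm:saddle}). Hence, from almost every start with negative value, the blocks of PAM converge up to sign to one eigenvector (Theorem \ref{thm:conv}). The data are not perturbed, and there is no assumption on rank or concavity. The change of coordinates cannot be omitted (Examples \ref{ex:plane} and \ref{ex:deg}).

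\item In any coordinates, the blocks of a \emph{local} minimizer of \eqref{model} agree up to sign, apart from one explicit planar exception (Theorem \ref{thm:local}). With the shift $\alpha\ge\|\cA\|_F$ used in \cite{CZC}, problems \eqref{sub} and \eqref{model} have the same local minimizers. As $\alpha$ decreases, each of them disappears from \eqref{model} at an explicit threshold (Proposition \ref{prop:shift}).
\end{enumerate}

Section \ref{Sec2} fixes notation and states two standard tools. Section \ref{Sec3} treats local minimizers, saddles and convergence, in this order. Section \ref{Sec4} applies the results to the computations of \cite{CZC}, and Section \ref{Sec5} lists what remains open.

\section{Preliminaries}\label{Sec2}

Throughout, $n\ge2$, $d\ge3$, and all tensors are real and symmetric. Odd $d$ is allowed, with the convention that then $\alpha=0$. Juxtaposition denotes contraction, extended linearly, so that $\cH(\bp^2+\bq^2)=\cH\bp\bp+\cH\bq\bq$. A vector $\bx\in S$ is a Z-eigenvector of $\cA$ if $\cA\bx^{d-1}=\mu\bx$ for some $\mu$, that is, if it is a critical point of $\cA\bx^d$ on $S$. For even $d$, the number $\cE\bx_1\cdots\bx_d$ is the average of $\prod\langle\bx_i,\bx_j\rangle$ over all pairings of $\{1,\ldots,d\}$. In particular,
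\begin{equation}\label{Ehess}
(d-1)\,\cE\bx^{d-2}=I+(d-2)\bx\bx^\top\qquad(\bx\in S).
\end{equation}

Let $\Lambda=S\times\cdots\times S$, with points $\bt=(\bx_1,\ldots,\bx_d)$, and put $\Pi_i=I-\bx_i\bx_i^\top$. The symbols $\nabla$ and $\nabla^2$ denote the Riemannian gradient and Hessian on $\Lambda$ or $S$. For a tensor $\cH$ of order $d$, let $h(\bt)=\cH\bx_1\cdots\bx_d$. We write $\cH\bt_{-i}$, $\cH\bt_{-ij}$ and $\cH\bt_{-ijk}$ for the contractions with all blocks except those indicated. The KKT points of $h$ on $\Lambda$ are the solutions of
\begin{equation}\label{kkt}
\cH\bt_{-i}=\lambda\bx_i\quad(1\le i\le d),\qquad \lambda=h(\bt).
\end{equation}
At such a point the Hessian acts on $\bw=(\bw_1,\ldots,\bw_d)$, $\bw_i\perp\bx_i$, by
\begin{equation}\label{hess}
(\nabla^2h\,\bw)_i=\sum_{j\ne i}\Pi_i\,\cH\bt_{-ij}\,\bw_j-\lambda\bw_i .
\end{equation}
A KKT point is a \emph{second-order point} if $\nabla^2h\succeq0$, and a \emph{strict saddle} otherwise. We call $\bt$ \emph{aligned} if $\bx_i=\pm\bx_1$ for all $i$. Equivalently, the rank-one tensor $\bx_1\circ\cdots\circ\bx_d$ is symmetric.

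The first tool combines semialgebraic choice with $C^1$ cell decomposition.

\begin{lemma}\label{lem:sel}{\rm\cite[Chapters 6 and 7]{vdD}}
Let $\Sigma\subseteq\R^p\times\R^q$ be semialgebraic. Either the projection of $\Sigma$ to $\R^p$ lies in the zero set of a nonzero polynomial, or $\Sigma$ contains the graph of a $C^1$ map defined on an open ball of $\R^p$.
\end{lemma}

The second is the Kurdyka--{\L}ojasiewicz convergence theorem, applied to the sum of $h$ and the indicator function of $\Lambda$.

\begin{lemma}\label{lem:KL}{\rm\cite[Theorem 2.9]{ABS}}
Let $\{\bt^{(k)}\}\subset\Lambda$, and suppose that for some $c_1,c_2>0$ and all $k$,
\[
h(\bt^{(k+1)})+c_1\|\bt^{(k+1)}-\bt^{(k)}\|^2\le h(\bt^{(k)}),\quad
\|\nabla h(\bt^{(k+1)})\|\le c_2\|\bt^{(k+1)}-\bt^{(k)}\| .
\]
Then $\{\bt^{(k)}\}$ converges to a KKT point.
\end{lemma}

\section{Symmetry Recovery in the Multilinear Model}\label{Sec3}

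Any two nonparallel blocks of a KKT point give a direction in which $h$ is constant. We use these directions first to classify the local minimizers, and then to exclude nonaligned second-order points in generic coordinates.

\subsection{Local Minimizers and the Relationship between \eqref{sub} and \eqref{model}}

For $i\neq j$ let $\bv^{ij}=\nabla\langle\bx_i,\bx_j\rangle$. Its $i$th block is $\Pi_i\bx_j$, its $j$th block is $\Pi_j\bx_i$, and its other blocks vanish. Put $\cV(\bt)=\spn\{\bv^{ij}:i<j\}$. The reflection argument in part (i) below is used for global optimizers in \cite{CR,Friedland}.

\begin{lemma}\label{lem:flat}
Let $\bt$ be a KKT point with $\bx_i\ne\pm\bx_j$, and let $V=\spn\{\bx_i,\bx_j\}$.

\noindent{\rm(i)} Rotating $\bx_i$ and $\bx_j$ in $V$ through opposite angles does not change $h$.

\noindent{\rm(ii)} If $\bt$ is a second-order point, then $\cV(\bt)\subseteq\ker\nabla^2h(\bt)$, and
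\begin{equation}\label{traceless}
\cH\bt_{-ijk}(\bp^2+\bq^2)=\bo
\end{equation}
for every $k\notin\{i,j\}$ and every orthonormal basis $\bp,\bq$ of $V$.
\end{lemma}
\begin{proof}
(i) By \eqref{kkt}, the matrix $M=\cH\bt_{-ij}$ satisfies $M\bx_i=\lambda\bx_j$ and $M\bx_j=\lambda\bx_i$. Thus $M|_V=\lambda R$, where $R$ is the reflection of $V$ that exchanges $\bx_i$ and $\bx_j$. The rotated pair has the form $(\by,R\by)$, and $\by^\top MR\by=\lambda$.

(ii) The velocity of the motion in (i) is a nonzero multiple of $\bv^{ij}$. Hence $\langle\bv^{ij},\nabla^2h\,\bv^{ij}\rangle=0$, and semidefiniteness gives $\nabla^2h\,\bv^{ij}=\bo$. Since $\bv^{ij}=\bo$ for parallel blocks, the first claim follows. Let $c=\langle\bx_i,\bx_j\rangle$. By \eqref{hess}, the $k$th block of $\nabla^2h\,\bv^{ij}$ is
\[
\Pi_k\,\cH\bt_{-ijk}(\bx_i^2+\bx_j^2-2c\,\bx_i\bx_j)=(1-c^2)\,\Pi_k\,\cH\bt_{-ijk}(\bp^2+\bq^2).
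\]
So the vector in \eqref{traceless} is a multiple of $\bx_k$. Its inner product with $\bx_k$ is $\trace(M|_V)=0$.
\qed
\end{proof}

\begin{theorem}\label{thm:local}{\rm(Local Banach theorem)}
Let $\cH\ne0$, and let $\bt$ be a local minimizer of $h$ on $\Lambda$ with value $\lambda$. Then $\lambda<0$, and one of the following holds.

\noindent{\rm(i)} The point $\bt$ is aligned.

\noindent{\rm(ii)} The blocks span a plane and, with $Q_\phi$ its rotation through the angle $\phi$,
\[
h(Q_{\phi_1}\bx_1,\ldots,Q_{\phi_d}\bx_d)=\lambda\cos(\phi_1+\cdots+\phi_d)\quad\text{for all }\phi_1,\ldots,\phi_d .
\]
Case {\rm(ii)} does not occur if $\cH\bx^d\le0$ for all $\bx$.
\end{theorem}
\begin{proof}
Choose an open neighborhood $U=U_1\times\cdots\times U_d$ of $\bt$ on which $h\ge\lambda$, and let $Z=\{\bt'\in U:h(\bt')=\lambda\}$. All points of $Z$ are second-order points. By Lemma \ref{lem:flat}(i), a sufficiently small opposite rotation of two nonparallel blocks takes a point of $Z$ to a point of $Z$.

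The diagonal blocks of \eqref{hess} give $\lambda\le0$. If $\lambda=0$, then by \eqref{kkt} the value remains zero when any one block of a point of $Z$ is changed. Changing the blocks in turn gives $Z=U$, and so $\cH=0$. Therefore $\lambda<0$.

Suppose that three blocks, say $\bx_1,\bx_2,\bx_3$, span a three-dimensional space $W$. Let $\cT=\cH\bt_{-123}$, and let $\bz\in W$ be a unit vector orthogonal to $\bx_1$ and $\bx_2$. Rotate $\bx_1$ and $\bx_3$ through small opposite angles $\pm\phi$, and let $\bp(\phi)$ be the normalization of $\Pi_2\bx_1(\phi)$. The rotated point lies in $Z$, so \eqref{traceless} with $(i,j,k)=(1,2,3)$ gives
\[
\cT\big(\bp(\phi)^2+\bx_2^2\big)=\bo .
\]
The projection $\Pi_2$ maps $\spn\{\bx_1,\bx_3\}$ isomorphically onto $W\cap\bx_2^\perp$. Hence $\bp'(0)$ is a nonzero multiple of $\bz$, and differentiation yields $\cT\bz\,(\Pi_2\bx_1)=\bo$. Exchanging the first two blocks yields $\cT\bz\,(\Pi_1\bx_2)=\bo$. As $\bx_1$ is a combination of $\Pi_2\bx_1$ and $\Pi_1\bx_2$, we get
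\[
0=\cT\bz\,\bx_1\bx_2=\lambda\langle\bx_3,\bz\rangle ,
\]
which is impossible. So the blocks span a line or a plane.

Assume that they span a plane, and let $F(\phi)$, $\phi\in\R^d$, be the left side in (ii). The graph of nonparallel pairs is complete multipartite with at least two parts, hence connected. The vectors $\be_i-\be_j$ along its edges therefore span the hyperplane $\sum\phi_i=0$. Successive opposite rotations show that $F=\lambda$ near the origin of this hyperplane, and then on all of it by analyticity. By multilinearity,
\[
F(\phi)=\sum_{\varepsilon\in\{\pm1\}^d}c_\varepsilon\exp(\mathrm{i}\langle\varepsilon,\phi\rangle).
\]
On the hyperplane, the exponentials with $\varepsilon\ne\pm(1,\ldots,1)$ are distinct and nonconstant, so their coefficients vanish. Since $F(0)=\lambda$ and $0$ is a critical point of $F$, the formula in (ii) follows. It implies $\cH(Q_\phi\bx_1)^d=\lambda\cos(d\phi-\psi)$ for some $\psi$, so that $\cH\bx^d$ takes both signs.
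\qed
\end{proof}

It remains to decide which aligned points are local minimizers. For a Z-eigenvector $\bx$ of $\cA$, let $\mu=\cA\bx^d$, let $\nu$ be the largest eigenvalue of $\cA\bx^{d-2}$ on $\bx^\perp$, and define
\begin{equation}\label{threshold}
\alpha_*(\bx)=\frac{d-1}{d}\,(\mu+\nu).
\end{equation}

\begin{proposition}\label{prop:shift}
Let $\cH=\cA-\alpha\cE$. If $(\bx,\ldots,\bx)$ is a local minimizer of \eqref{model}, then $\bx$ is a local minimizer of \eqref{sub} and $\alpha\ge\alpha_*(\bx)$. Conversely, if $\bx$ is a local minimizer of \eqref{sub} and $\alpha>\alpha_*(\bx)$, then $(\bx,\ldots,\bx)$ is a local minimizer of \eqref{model}.
\end{proposition}
\begin{proof}
On the diagonal we have $h=\cA\bx^d-\alpha$. At a Z-eigenvector, and for tangent vectors with $\sum\bw_i=\bo$, equations \eqref{Ehess} and \eqref{hess} give
\[
\langle\bw,\nabla^2h\,\bw\rangle=\sum_{i=1}^d\bw_i^\top\Big[\Big(\frac{d\alpha}{d-1}-\mu\Big)I-\cA\bx^{d-2}\Big]\bw_i .
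\]
The smallest eigenvalue of this form is $\frac{d}{d-1}(\alpha-\alpha_*(\bx))$. The first statement follows.

For the converse, use the chart $\psi(\bu)=(\bx+\bu)/\|\bx+\bu\|$, $\bu\perp\bx$, and put
\[
F(\bu,\bw)=h\big(\psi(\bu+\bw_1),\ldots,\psi(\bu+\bw_d)\big),\qquad \textstyle\sum\bw_i=\bo .
\]
At $\bw=\bo$ the $d$ block derivatives are equal, so $\partial_\bw F(\bu,\bo)=0$. Also $\partial_\bw^2F\succ0$ near the origin. Hence $F(\bu,\bw)\ge F(\bu,\bo)\ge F(\bo,\bo)$ there.
\qed
\end{proof}

\begin{corollary}\label{cor:same}
Let $d$ be even, $\cA\neq0$ and $\alpha\ge\|\cA\|_F$. The local minimizers of \eqref{model} are exactly the points $(\varepsilon_1\bx,\ldots,\varepsilon_d\bx)$, where $\bx$ is a local minimizer of \eqref{sub}, $\varepsilon_i=\pm1$ and $\prod\varepsilon_i=1$.
\end{corollary}
\begin{proof}
We have $\cH\bx^d\le0$, and $\cH\ne0$ because $\|\cE\|_F>1$. By Theorem \ref{thm:local}, every local minimizer is aligned and has negative value, which forces $\prod\varepsilon_i=1$. Such sign changes preserve $h$. For orthonormal $\bx,\by$, the symmetrization of $\bx^d+\bx^{d-2}\circ\by^2$ has norm $(1+\binom d2^{-1})^{1/2}<d/(d-1)$. Thus $\alpha_*(\bx)<\|\cA\|_F$, and Proposition \ref{prop:shift} completes the proof.
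\qed
\end{proof}

\subsection{Strict Saddles and the Change of Coordinates}

A descent method may converge to a degenerate saddle, so Corollary \ref{cor:same} does not yet answer our question. In degree four, the concavity assumed in \cite{CZC} excludes nonaligned saddles of this kind.

\begin{proposition}\label{prop:quartic}
If $d=4$ and $\cH\bx^4$ is concave, then every second-order point with nonzero value is aligned.
\end{proposition}
\begin{proof}
Suppose that $\bx_1\ne\pm\bx_2$, and let $\bp,\bq$ be an orthonormal basis of their span $V$. By \eqref{traceless}, the matrix $\cH(\bp^2+\bq^2)$ annihilates $\bx_3$ and $\bx_4$. The negative semidefinite matrices $\cH(\bx_3\pm\bx_4)^2$ therefore have trace zero on $V$, and so they vanish on $V$. Consequently
$4\lambda=\cH\bx_1\bx_2\big((\bx_3+\bx_4)^2-(\bx_3-\bx_4)^2\big)=0$.
\qed
\end{proof}

In higher degrees no shift is sufficient.

\begin{example}\label{ex:deg}
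Let $n=d\ge6$ be even, let $\alpha$ be arbitrary, and let
\[
\cA\by^d=-d!\,y_1y_2\cdots y_d+d\sum_{i=1}^dy_i^{d-1}y_{i+1}\qquad(y_{d+1}=y_1).
\]
At $\bt=(\be_1,\ldots,\be_d)$, equations \eqref{kkt} and \eqref{hess} involve only tensor entries with at least $d-2$ distinct indices. Since $d-2>d/2>2$, neither $\cE$ nor the sum contributes to them. Hence $\bt$ is a KKT point of \eqref{model} with $\lambda=-1$, and
\[
\langle\bw,\nabla^2h\,\bw\rangle=\sum_{i<j}\big(\langle\bw_i,\be_j\rangle-\langle\bw_j,\be_i\rangle\big)^2\ge0 .
\]
No block of this second-order point is a Z-eigenvector, because $\cA\be_i^{d-1}=\be_{i+1}$. By \eqref{Ehess}, the shifted form is concave once $\alpha\ge(d-1)\|\cA\|_F$.
\end{example}

We therefore vary the coordinates. For $P\in\R^{n\times n}$, define $\cA_P$ by $\cA_P\bx^d=\cA(P\bx)^d$, and put
\[
a_P(\bt)=\cA_P\bx_1\cdots\bx_d,\qquad \eta(\bt)=\cE\bx_1\cdots\bx_d,\qquad h_P=a_P-\alpha\eta .
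\]
The usual transversality argument needs parameters that move $\nabla h_P$ in every direction. The matrix $P$ need not do so, and it does not act on the shift at all. We make up for this with an identity for $\eta$.

For $X\in\R^{n\times n}$ and $\bt\in\Lambda$, let
\[
\xi_X=(\Pi_1X\bx_1,\ldots,\Pi_dX\bx_d),\qquad G=\sum_{i=1}^d\bx_i\bx_i^\top .
\]
Let $s_1,\ldots,s_r$ be the positive eigenvalues of $G$, so that $\sum s_k=d$. If $\bt$ is not aligned, then $r\ge2$ and we can define
\[
\omega(G)=\sum_{k<l}s_ks_l\Big/\sum_{k<l}\frac{s_ks_l}{s_k+s_l}\ >0 .
\]

\begin{lemma}\label{lem:trace}
Let $d$ be even, and let $\bt$ be a nonaligned point with $\nabla\eta(\bt)=\bo$. Suppose that $\kappa\in\R$ satisfies
\[
\langle\bv,\nabla^2\eta\,\xi_X\rangle=\kappa\,\langle\bv,\xi_X\rangle
\]
for all $\bv\in\cV(\bt)$ and all symmetric $X$. Then $\kappa=\eta(\bt)\,\omega(G)$.
\end{lemma}
\begin{proof}
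Let $W$ be the span of the blocks, with an orthonormal basis $\bu_1,\ldots,\bu_r$ such that $G\bu_k=s_k\bu_k$. Sums over $X$ will run over the matrices
\[
X_{kk}=\bu_k\bu_k^\top,\qquad X_{kl}=(\bu_k\bu_l^\top+\bu_l\bu_k^\top)/\sqrt2\quad(k<l),
\]
which form an orthonormal basis of the symmetric operators on $W$. For a unit vector $\bx\in W$,
\begin{equation}\label{basis}
\sum_X(\bx^\top X\bx)^2=1,\qquad \sum_X\|X\bx\|^2=\frac{r+1}2 .
\end{equation}

We first compute $\sum_X\langle\xi_X,\nabla^2\eta\,\xi_X\rangle$. At $s=0$, the first two derivatives of $\log\|e^{sX}\bx\|$ are $\bx^\top X\bx$ and $2\|X\bx\|^2-2(\bx^\top X\bx)^2$. By \eqref{basis}, the functions $N_X(s)=\prod_i\|e^{sX}\bx_i\|$ satisfy
\begin{equation}\label{N}
\sum_XN_X''(0)=\sum_X(\trace XG)^2+d(r-1)=\|G\|_F^2+d(r-1).
\end{equation}
The same computation with $d$ equal vectors gives, for every $\by\in W$,
\[
\sum_X\frac{\partial^2}{\partial s^2}\Big|_{s=0}\|e^{sX}\by\|^d=\big(d^2+d(r-1)\big)\|\by\|^d .
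\]
Both sides are forms of degree $d$ on $W$, so their polarizations agree:
\begin{equation}\label{polar}
\sum_X\frac{\partial^2}{\partial s^2}\Big|_{s=0}\cE(e^{sX}\bx_1)\cdots(e^{sX}\bx_d)=\big(d^2+d(r-1)\big)\eta(\bt).
\end{equation}
The function differentiated in \eqref{polar} equals $N_X(s)\,\eta(\bt_X(s))$, where the curve $\bt_X(s)$ has blocks $e^{sX}\bx_i/\|e^{sX}\bx_i\|$ and initial velocity $\xi_X$. Since $\nabla\eta(\bt)=\bo$, its second derivative is $N_X''(0)\eta(\bt)+\langle\xi_X,\nabla^2\eta\,\xi_X\rangle$. Comparing \eqref{N} and \eqref{polar}, we obtain
\begin{equation}\label{left}
\sum_X\langle\xi_X,\nabla^2\eta\,\xi_X\rangle=\big(d^2-\|G\|_F^2\big)\eta(\bt)=2\eta(\bt)\sum_{k<l}s_ks_l .
\end{equation}

Next we choose test vectors in $\cV(\bt)$. For $X=X_{kl}$, $k\le l$, put
\[
\bv_X=\frac{2}{s_k+s_l}\,\xi_{GX}=\frac{2}{s_k+s_l}\sum_{i<j}(\bx_i^\top X\bx_j)\,\bv^{ij}\in\cV(\bt).
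\]
Because $GX+XG=(s_k+s_l)X$, we have $2GX/(s_k+s_l)=X+Y$ with $Y$ skew-symmetric. The function $\eta$ is invariant under simultaneous rotations, so $(e^{sY}\bx_i)_i$ is a curve of critical points and $\nabla^2\eta\,\xi_Y=\bo$. The hypothesis with $\bv=\bv_X$ therefore reads
\begin{equation}\label{middle}
\langle\xi_X,\nabla^2\eta\,\xi_X\rangle=\kappa\,\langle\bv_X,\xi_X\rangle .
\end{equation}
Finally, $\trace(XGXG)=s_ks_l$, whence
\[
\langle\bv_X,\xi_X\rangle=\frac{2s_ks_l}{s_k+s_l}-\sum_i(\bx_i^\top X\bx_i)^2 .
\]
On summing over $X$, the fractions with $k=l$ contribute $d$, and by \eqref{basis} the last terms contribute $-d$. Thus $\sum_X\langle\bv_X,\xi_X\rangle=2\sum_{k<l}s_ks_l/(s_k+s_l)$. Together with \eqref{left} and \eqref{middle}, this proves the lemma.
\qed
\end{proof}

\begin{theorem}\label{thm:saddle}{\rm(Strict saddle property)}
For every symmetric tensor $\cA$ and every shift $\alpha$, there is a nonzero polynomial $\Delta$ on $\R^{n\times n}$ such that each $P$ with $\Delta(P)\ne0$ is invertible and has the following properties.

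\noindent{\rm(i)} Every nonaligned KKT point of $h_P$ with nonzero value is a strict saddle.

\noindent{\rm(ii)} Every critical point of $\cA_P\bx^d$ on $S$ with nonzero value is nondegenerate.
\end{theorem}
\begin{proof}
It suffices to find a polynomial for each property, and to multiply the two by $\det P$.

(i) The pairs $(P,\bt)$ for which $\bt$ is a nonaligned second-order point of $h_P$ with $h_P(\bt)\ne0$ form a semialgebraic set. If the claim fails, Lemma \ref{lem:sel} gives a $C^1$ family $\bt(P)$ of such points on an open ball $O$.

For symmetric $X$, define a function on $\Lambda$ by
\begin{equation}\label{bX}
b_X=\frac{\partial}{\partial s}\Big|_{s=0}a_{Pe^{sX}}=\langle\nabla a_P,\xi_X\rangle+\trace(XG)\,a_P .
\end{equation}
Differentiating the equation $\nabla h_{Pe^{sX}}(\bt(Pe^{sX}))=\bo$ shows that, at $\bt=\bt(P)$, the vector $\nabla b_X$ lies in the range of $\nabla^2h_P$. By Lemma \ref{lem:flat}(ii),
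\begin{equation}\label{perp}
\nabla b_X\perp\cV(\bt)\qquad\text{for all symmetric }X .
\end{equation}
As $b_I=d\,a_P$, it follows that $\nabla a_P\perp\cV(\bt)$. On the other hand $\nabla a_P=\alpha\nabla\eta\in\cV(\bt)$, because $\eta$ is a polynomial in the inner products $\langle\bx_i,\bx_j\rangle$. So the two parts of $h_P$ are separately stationary:
\begin{equation}\label{separate}
\nabla a_P=\alpha\nabla\eta=\bo\qquad\text{at }\bt(P).
\end{equation}
Since $\nabla\trace(XG)=2\xi_X$, formula \eqref{bX} now gives $\nabla b_X=\nabla^2a_P\,\xi_X+2a_P\,\xi_X$ at this point. Moreover $\nabla^2a_P\,\bv=\alpha\nabla^2\eta\,\bv$ for $\bv\in\cV(\bt)$, again by Lemma \ref{lem:flat}(ii). Hence \eqref{perp} becomes
\begin{equation}\label{key}
\alpha\,\langle\bv,\nabla^2\eta\,\xi_X\rangle=-2a_P(\bt)\,\langle\bv,\xi_X\rangle\qquad(\bv\in\cV(\bt),\ X=X^\top).
\end{equation}

Suppose first that $\alpha=0$. Take nonparallel blocks $\bx_i,\bx_j$ and a symmetric $X$ with $\bx_i^\top X\bx_j=1$ and $\bx_i^\top X\bx_i=\bx_j^\top X\bx_j=0$. Then $\langle\bv^{ij},\xi_X\rangle=2$, and \eqref{key} gives $h_P(\bt)=a_P(\bt)=0$, a contradiction.

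Now let $\alpha\ne0$. Write $\bar a(P)=a_P(\bt(P))$, and let $G(P)$ be the matrix $G$ at $\bt(P)$. By \eqref{separate}, $\eta(\bt(P))$ is a constant $\eta_0$ on $O$. Lemma \ref{lem:trace} and \eqref{key} yield
\begin{equation}\label{rigid}
\bar a(P)=-\tfrac12\,\alpha\,\eta_0\,\omega(G(P)).
\end{equation}
Since $\bar a-\alpha\eta_0\ne0$, we have $\eta_0\ne0$, and so $\bar a$ has no zeros. By \eqref{bX} and \eqref{separate},
\begin{equation}\label{envelope}
\frac{\partial}{\partial s}\Big|_{s=0}\log|\bar a(Pe^{sX})|=\trace\big(XG(P)\big).
\end{equation}
The choice $X=I$ shows that $\bar a(\tau P)=\tau^d\bar a(P)$ whenever $\tau>0$ and $P,\tau P\in O$. Fix such a pair with $\tau\ne1$. Replace $P$ by $Pe^{sX}$ in the last identity and differentiate. By \eqref{envelope}, this gives $G(\tau P)=G(P)$. But then \eqref{rigid} gives $\bar a(\tau P)=\bar a(P)$, which contradicts $\tau^d\ne1$.

(ii) Let $p(\bx)=\cA_P\bx^d$. If the claim fails, Lemma \ref{lem:sel} gives a $C^1$ family $\bx(P)$ of degenerate critical points with $p\ne0$. Differentiating the equation $\nabla p=\bo$ along $Pe^{sX}$ as above, we find
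\[
\nabla^2p\,(\dot\bx+\xi)+2d\,p(\bx)\,\xi=\bo,\qquad \xi=(I-\bx\bx^\top)X\bx .
\]
As $X$ ranges over the symmetric matrices, $\xi$ ranges over $\bx^\perp$. So $\nabla^2p$ is surjective, a contradiction.
\qed
\end{proof}

\subsection{Convergence of the PAM Algorithm}

In the $i$th step of a sweep, PAM minimizes $h+\frac{\gamma_i}2\|\bx_i-\bx_i^{\rm old}\|^2$ over $\bx_i\in S$. Algorithm \ref{alg} gives the iteration in closed form, without a stopping test. The condition $h(\bt^{(0)})<0$ is harmless: if $\cH\ne0$, almost every point satisfies it after at most one change of sign.

\begin{algorithm}[!htbp]
\caption{PAM for the multilinear model.}\label{alg}
\begin{algorithmic}[1]
\STATE Input $\cH$, parameters $\gamma_1,\ldots,\gamma_d$ that are all positive or all zero, and $\bt=\bt^{(0)}\in\Lambda$ with $h(\bt^{(0)})<0$.
\STATE For $k=0,1,2,\ldots$, overwrite the blocks of $\bt$ in the order $i=1,\ldots,d$ by
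\[
\bx_i\leftarrow\frac{\gamma_i\bx_i-\cH\bt_{-i}}{\|\gamma_i\bx_i-\cH\bt_{-i}\|},
\]
and call the result $\bt^{(k+1)}$.
\end{algorithmic}
\end{algorithm}

The next lemma adapts the saddle avoidance argument of Lee et al.\ \cite{Lee} to this iteration. It is proved in Appendix \ref{app}.

\begin{lemma}\label{lem:avoid}
Algorithm \ref{alg} is well defined and converges to a KKT point with negative value. For almost every admissible $\bt^{(0)}$, the limit is a second-order point.
\end{lemma}

\begin{theorem}\label{thm:conv}{\rm(Symmetry recovery)}
Let $\cA$ and $\alpha$ be arbitrary, let $\Delta(P)\ne0$, and apply Algorithm \ref{alg} to $\cH=\cA_P-\alpha\cE$. For almost every admissible $\bt^{(0)}$,
\[
\bt^{(k)}\to(\varepsilon_1\bx,\ldots,\varepsilon_d\bx),\qquad\varepsilon_i=\pm1,
\]
where $\bx$ is a Z-eigenvector of $\cA_P$. In addition, the following hold.

\noindent{\rm(i)} If $\alpha\ge\max_{\by\in S}\cA_P\by^d$, then either $\bx$ is a strict local minimizer of $\cA_P\by^d$ on $S$, or $\cA(P\bx)^{d-1}=\bo$.

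\noindent{\rm(ii)} If $\alpha=0$, then $\bx$ is a strict local maximizer of $|\cA_P\by^d|$ on $S$.
\end{theorem}
\begin{proof}
By Lemma \ref{lem:avoid} and Theorem \ref{thm:saddle}(i), the limit is almost surely an aligned second-order point with negative value. Put $\varepsilon=\prod\varepsilon_i$ and $p(\by)=\cA_P\by^d$. Since $h_P(\varepsilon_1\by,\ldots,\varepsilon_d\by)=\varepsilon(p(\by)-\alpha)$, we have
\[
\nabla p(\bx)=\bo,\qquad \varepsilon\nabla^2p(\bx)\succeq0,\qquad \varepsilon(p(\bx)-\alpha)<0 .
\]
If $p(\bx)\ne0$, Theorem \ref{thm:saddle}(ii) makes $\bx$ a strict local minimizer of $\varepsilon p$. If $p(\bx)=0$, then $P^\top\cA(P\bx)^{d-1}=\cA_P\bx^{d-1}=\bo$. In case (i) the last inequality forces $\varepsilon=1$. In case (ii) it gives $p(\bx)\ne0$ and $\varepsilon p=-|p|$ near $\bx$.
\qed
\end{proof}

The theorem is false if $P$ is fixed in advance.

\begin{example}\label{ex:plane}
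Let $n=2$, $\cA\by^d=\mathrm{Re}(y_1+\mathrm{i}y_2)^d$, $P=I$ and $\alpha=\gamma_i=0$. In terms of the polar angles of the blocks, $h=\cos(\phi_1+\cdots+\phi_d)$. The first block update reaches a global minimizer, after which nothing moves. Thus $\bx_2,\ldots,\bx_d$ keep their initial values, and the limit is almost never aligned.
\end{example}

\begin{remark}
(1) For concave quartics, convergence to an aligned point holds with $P=I$, by Proposition \ref{prop:quartic} and Lemma \ref{lem:avoid}.

\noindent(2) One can also take $P=I$ for almost every $\cA$. Indeed, by Fubini's theorem there is an invertible $P$ for which almost every $\cA_P$ has the properties in Theorem \ref{thm:saddle}, and $\cA\mapsto\cA_P$ is a linear isomorphism. The same argument applies to $\cA=\sum_{l=1}^R\pm\by_l^d$ for any $R$ and almost every $(\by_1,\ldots,\by_R)$, since $P$ acts by $\by_l\mapsto P^\top\by_l$. So the higher-order power method recovers symmetry on generic tensors of every fixed rank.
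\end{remark}

\section{Applications and Examples}\label{Sec4}

\subsection{Application to Generalized Tensor Eigenpairs}

Given the Dinkelbach parameter $\theta$, put $\cA=\cA_0-\theta\cB$, which we may assume to be nonzero, and fix $\alpha\ge\|\cA\|_F$. Then draw $P$ from any density on the matrices of spectral norm at most one, and draw an admissible $\bt^{(0)}$ from any density. Theorem \ref{thm:conv}(i) applies with probability one. Whichever block is returned in the limit, it equals $\pm\bx$. The vector $P\bx$ is either a strict local minimizer of $\cA_0\by^d-\theta\cB\by^d$ on the ellipsoid $PS$, or already a generalized eigenvector with eigenvalue $\theta$. This holds for every pair $(\cA_0,\cB)$. The tensor $\cA_P$ need not be formed, since a block update requires only one extra product with $P$ and one with $P^\top$.

For this conclusion the shift has to be polarized symmetrically.

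\begin{example}\label{ex:pair}
Let $n=2$, $d=4$, $\cA\by^4=y_1^4+y_2^4$ and $\alpha>1/2$. Let $\bp$ be the entrywise product of $\bx_1$ and $\bx_2$, and $\bq$ that of $\bx_3$ and $\bx_4$, so that $\|\bp\|_1,\|\bq\|_1\le1$. With a single pairing in place of $\cE$, the objective is
\[
\cA\bx_1\bx_2\bx_3\bx_4-\alpha\langle\bx_1,\bx_2\rangle\langle\bx_3,\bx_4\rangle
=\bp^\top\begin{pmatrix}1-\alpha&-\alpha\\-\alpha&1-\alpha\end{pmatrix}\bq\ \ge\ -\alpha .
\]
Equality holds at $(\be_1,\be_1,\be_2,\be_2)$, whereas the minimum on the diagonal is $\frac12-\alpha$. As $|1-\alpha|<\alpha$, equality requires $\|\bp\|_1=\|\bq\|_1=1$ and $p_1q_1=p_2q_2=0$. So every block of every global minimizer is $\pm\be_1$ or $\pm\be_2$, and is a \emph{maximizer} of $\cA\by^4$ on $S$.
\end{example}

\subsection{The Effect of the Shift}

Chen, Zhu and Cartis report that PAM finds the smallest eigenvalue of the Kofidis--Regalia tensor \cite{KR} more often with a small shift \cite[Example 2 and Table 2]{CZC}. Proposition \ref{prop:shift} provides a mechanism for this. Table \ref{tab} evaluates \eqref{threshold} at the three local minimizers found there, using the entries listed in \cite{CZC}.

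\begin{table}[!ht]
\centering
\caption{Rounded thresholds for the Kofidis--Regalia tensor ($n=3$, $d=4$).}\label{tab}
\begin{tabular}{ccc}
\toprule
Eigenvalue $\mu$ & $\nu$ & Threshold $\alpha_*$\\
\midrule
$-1.0954$ & $0.55$ & $-0.41$\\
$-0.5629$ & $0.61$ & $\phantom{-}0.03$\\
$-0.0451$ & $0.40$ & $\phantom{-}0.27$\\
\bottomrule
\end{tabular}
\end{table}

At $\alpha=10$, all three points give local minimizers of \eqref{model}. At $\alpha=0.1$, the third gives a strict saddle and the second is close to its threshold. In the reported runs with $\alpha=0.1$, the eigenvalue $-0.0451$ indeed no longer appears, and the mean iteration count for $-0.5629$ rises from 28 to 99. This is only a comparison with the published table; we have not repeated the experiments.

\section{Conclusions}\label{Sec5}

After a random change of coordinates, the blocks of PAM almost surely converge up to sign to a single eigenvector, for every symmetric tensor and every shift. With the shift of \cite{CZC}, the multilinear model also has exactly the local minimizers of the Dinkelbach subproblem. These statements are local, and do not guarantee that the smallest eigenvalue is found.

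Two questions remain. For concave forms of degree at least six in fixed coordinates, we do not know whether degenerate saddles such as that of Example \ref{ex:deg} can attract a set of positive measure. It would also be useful to bound the negative curvature in Theorem \ref{thm:saddle} for a random $P$, as a step towards estimating how many sweeps the blocks need to align.

\appendix
\section{Proof of Lemma \ref{lem:avoid}}\label{app}

Let $\Omega=\{\bt\in\Lambda:h(\bt)<0\}$, and let $\Phi$ denote one sweep.

\smallskip\noindent\emph{Step 1: convergence.}
Write one block update at $\bt\in\Omega$ as $\rho\bx_i^+=\gamma_i\bx_i-\cH\bt_{-i}$, where $\rho$ is the norm of the right side. The inner product of the right side with $\bx_i$ is $\gamma_i-h(\bt)$. Hence $\rho\ge|h(\bt)|>0$ and $\langle\bx_i^+,\bx_i\rangle>0$. The update lowers $h$ by
\[
\langle\gamma_i\bx_i-\rho\bx_i^+,\bx_i-\bx_i^+\rangle=\tfrac12(\gamma_i+\rho)\|\bx_i^+-\bx_i\|^2 .
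\]
Thus $\Phi$ is an analytic map of $\Omega$ into itself, and $\rho\ge|h(\bt^{(0)})|$ throughout the iteration. Just after the update, the $i$th block of $\nabla h$ has norm at most $\gamma_i\|\bx_i^+-\bx_i\|$. Since $\nabla h$ is Lipschitz, both hypotheses of Lemma \ref{lem:KL} hold. The limit is a KKT point in $\Omega$.

\smallskip\noindent\emph{Step 2: strict saddles are unstable.}
A strict saddle $\bar\bt\in\Omega$ with value $\lambda$ is a fixed point of $\Phi$. By \eqref{hess}, its Hessian is $H=L+L^\top-\lambda I$ with $L$ strictly block lower triangular. Let $\Gamma=\mathrm{diag}(\gamma_iI)$, $K=\Gamma-\lambda I+L$ and $J=D\Phi(\bar\bt)$. Linearizing the updates gives $KJ=\Gamma-L^\top=K-H$. So $\bz=J\bw-\bw$ satisfies $K\bz=-H\bw$. For $q(\bw)=\langle\bw,H\bw\rangle$ we obtain
\[
q(J\bw)-q(\bw)=-\langle\bz,(K+K^\top-H)\bz\rangle=-\langle\bz,(2\Gamma-\lambda I)\bz\rangle\le-|\lambda|\,\|H\bw\|^2/\|K\|^2 .
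\]
If $\sigma$ is the smallest modulus of a negative eigenvalue of $H$, then $\|H\bw\|^2\ge-\sigma q(\bw)$. Hence $q(J\bw)\le(1+c)q(\bw)$ with $c=|\lambda|\sigma/\|K\|^2>0$. Starting from $q(\bw)<0$, the vectors $J^k\bw$ grow exponentially. So $J$ has an eigenvalue of modulus greater than one.

\smallskip\noindent\emph{Step 3: few orbits stay near a strict saddle.}
In a chart centered at $\bar\bt$, let $E_1$ and $E_2$ be the spectral subspaces of $J$ for the moduli $>1$ and $\le1$. Choose norms on them and numbers $1<\beta_2<\beta_1$ such that $\|J\bw\|\ge\beta_1\|\bw\|$ on $E_1$ and $\|J\bw\|\le\beta_2\|\bw\|$ on $E_2$. Give $E_1\oplus E_2$ the maximum norm. Let $U$ be a small open ball about $\bar\bt$ on which $\Phi-J$ has Lipschitz constant at most $(\beta_1-\beta_2)/2$. Let $Z$ be the Borel set of points whose whole orbit lies in $U$.

Suppose that the difference of two points of $U$ has its $E_1$ component at least as large as its $E_2$ component. Then the same is true of their images, and the $E_1$ component grows by a factor of at least $(\beta_1+\beta_2)/2>1$. Therefore $Z$ meets each translate of $E_1$ at most once, and $Z$ is null by Fubini's theorem.

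\smallskip\noindent\emph{Step 4: few orbits reach $Z$.}
We first claim that $D\Phi^k$ has its maximal rank $r_k$ almost everywhere in $\Omega$. If the $\gamma_i$ are positive, each block update is a local diffeomorphism, because $\langle\bx_i^+,\bx_i\rangle>0$. If they are zero, the normalizations can be postponed, so each block of $\Phi^k$ is the normalization of a polynomial map with no zero in $\Omega$. The rank of $D\Phi^k$ is then that of a matrix with polynomial entries. Its minors are analytic on the connected manifold $\Lambda$, and the claim follows. The sequence $r_k$ is nonincreasing, so $r_k=r$ for all $k\ge m$ and some $r,m$.

Choose an open neighborhood $U'$ of $\bar\bt$ with $\Phi^j(U')\subseteq U$ for $0\le j\le m$. We show that $Z_k=\Phi^{-k}(Z\cap U')$ is null. Otherwise it has a density point $\bt\in Z_k$ at which $D\Phi^{k+m}$ has rank $r$. Then $D\Phi^m$ has its maximal rank $r$ at $\Phi^k(\bt)$. By the constant rank theorem, $\Phi^m$ maps some neighborhood $U''\subseteq U'$ of $\Phi^k(\bt)$ submersively onto an $r$-dimensional submanifold $Y$. The set $U''\cap\Phi^{-m}(Z)$ is contained in $Z$, so $Z\cap Y$ is null in $Y$. Near $\bt$, the map $\Phi^{k+m}$ is a submersion into $Y$ that sends $Z_k$ into $Z\cap Y$. Hence $Z_k$ is null near $\bt$, a contradiction.

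Countably many of the neighborhoods $U'$ cover the strict saddles in $\Omega$. Every orbit that converges to a strict saddle starts in one of the corresponding sets $Z_k$, and their union is null.
\qed

\end{document}
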